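\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tg}{\tilde g}
\newcommand{\br}{\bar r}
\newcommand{\hJ}{\hat J}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\title{Exact ground states of wide soft-committee machines:\\ noisy regression versus classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global minima of the quadratic training error of a soft-committee machine with $N$ inputs, $K$ hidden units and $\alpha NK$ Gaussian examples, where $K\to\infty$ and $K/N\to0$. For noisy regression we prove that the replica symmetric solution of Ahr, Biehl and Urbanczik is exact once $\alpha$ exceeds a constant that does not depend on $K$. All states of nearly minimal energy then form a single cluster, up to permutations of the hidden units. For classification we prove that the predicted equivalence to noisy regression fails. The ground state energy is lower, and the classification error stays above a positive constant however large $\alpha$ is.
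\end{abstract}

Layered networks with smooth activation functions are commonly fitted by least squares, whether the targets are real numbers or class labels. Given $P$ examples $(x_\mu,y_\mu)\in\R^N\times\R$, the weights $J$ of a network with output $\sigma_J$ are chosen to minimize the non-convex energy
\begin{equation}
H(J)=\frac12\sum_{\mu=1}^P\bigl(\sigma_J(x_\mu)-y_\mu\bigr)^2 .
\end{equation}
We call a global minimizer a \emph{ground state}. One would like to know its energy, whether it is essentially unique, and how well it generalizes.

In the \emph{regression problem} the targets are $y_\mu=\tau(x_\mu)+\gamma\nu_\mu$, where $\tau$ is a teacher network, $\gamma>0$, and the $\nu_\mu$ are independent standard normal variables. Performance is measured by the \emph{training error} $\epsilon_t(J)=H(J)/P$ and the \emph{prediction error} $\epsilon_p(J)=\frac12\E(\sigma_J(x)-y)^2$ on a fresh example.

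In the \emph{classification problem} the targets are $y_\mu=\lambda\sign\tau(x_\mu)$. The quantity of interest is then the \emph{classification error} $\epsilon_c(J)=\Pr\{\sigma_J(x)\tau(x)<0\}$.

Ahr, Biehl and Urbanczik \cite{ABU} treated both problems for networks with many hidden units, using the replica method and a site-symmetric Ansatz. They found that the ground state of the regression problem is specialized and replica symmetric for large training sets. They also found that classification with $\lambda=\sqrt{\pi/6}$ has the free energy of regression with $\gamma_0^2=\pi/6-1/3$, and deduced that $\epsilon_c$ decays as the inverse square root of the number of examples per weight.

The closest rigorous results concern a single weight vector. In that case the replica symmetric formula has been proved for non-convex costs by Vilucchio et al.\ \cite{VDRGK} under stability conditions, and by Montanari and Saeed \cite{MS} for large $P/N$. For a fixed number of hidden units there are bounds on the number of local minima \cite{AMS}, an analysis of the energies reached by message passing \cite{MZ}, and a solution of Bayes-optimal learning \cite{Aubin}. Wide networks with quadratic activation have been solved by reduction to a convex problem \cite{Erba}. None of these works covers the regime of \cite{ABU}, in which the problem is non-convex, the width diverges, and the number of examples per weight stays fixed.

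Here we prove the first prediction of \cite{ABU} and disprove the second. Let $g(u)=\mathrm{erf}(u/\sqrt2)$. A \emph{student} is any $K\times N$ matrix $J$ whose rows $J_i$ are unit vectors, and
\begin{equation}
\sigma_J(x)=\frac1{\sqrt K}\sum_{i=1}^K g(J_i\cdot x).
\end{equation}
The teacher is $\tau=\sigma_B$ with orthonormal rows, which we take to be the first $K$ coordinate vectors. The inputs are independent standard Gaussian vectors. Throughout, $\alpha$ is fixed and
\begin{equation}\label{limit}
K\to\infty,\qquad K/N\to0,\qquad P=\lceil\alpha NK\rceil .
\end{equation}
Since $K$ may grow arbitrarily slowly, this includes the order of limits of \cite{ABU}, where $N\to\infty$ first. Students are compared up to permutations $\pi$ of their hidden units:
\[
d(J,J')^2=\min_\pi\frac1K\sum_i|J_i-J'_{\pi(i)}|^2 .
\]

Put $g_1=\pi^{-1/2}$ and $\tg(u)=g(u)-g_1u$. Under the Gaussian measure $\tg$ is orthogonal to linear functions. For unit vectors $w,v$,
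\[
\E\,\tg(w\cdot x)\tg(v\cdot x)=\phi(w\cdot v),\quad
\E\,\tg'(w\cdot x)\tg'(v\cdot x)=\phi'(w\cdot v),\quad
\phi(q)=\frac2\pi\arcsin\frac q2-\frac q\pi .
\]
The series of $\phi$ consists of the powers $q^3,q^5,\dots$, all with positive coefficients. With $S(\Delta)=\gamma^2+2\phi(1)-2\phi(\Delta)$, the replica symmetric free energy of \cite{ABU} is given by
\[
\frac{2F}{NK}=\frac{\alpha S(\Delta)}{1+\phi'(1)\hat\eta}-\frac{1-\Delta^2}{\hat\eta}.
\]
(This is their equation (13) at $\delta^0=1$, with their function $z$ normalized to $z(1)=1$.) Eliminating $\hat\eta$ leaves the saddle point equation
\begin{equation}\label{saddle}
\alpha(1-\Delta^2)\phi'(\Delta)^2=\Delta^2\phi'(1)S(\Delta)
\end{equation}
for the student--teacher overlap $\Delta$. Write $s^2=1-\Delta^2$. The left side minus the right side is negative at $s=0$. For $s^2\le1/2$ it is at least $\alpha s^2\phi'(2^{-1/2})^2-\phi'(1)(\gamma^2+2\phi'(1)s^2)$. So if $\alpha/(1+\gamma^2)$ is large, (\ref{saddle}) has a largest root $\Delta\in(0,1)$, and
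\begin{equation}\label{small}
0<s^2\le C\gamma^2/\alpha .
\end{equation}
From now on $\Delta$ is this root and $S=S(\Delta)\ge\gamma^2$.

The letters $C,c$ denote positive absolute constants. The symbols $O(\cdot)$ and $o(\cdot)$ are meant in probability in the limit (\ref{limit}). They may depend on $\alpha$ and $\gamma$, but are uniform over students and ground states. ``With high probability'' means with probability tending to one. Our error scale is
\[
\rho=\max\{K^{-1/3},(K/N)^{1/5}\}\to0 .
\]

\begin{theorem}[Regression]\label{reg}
There are absolute constants $C_0,c_0>0$ such that, for $\gamma>0$ and $\alpha\ge C_0(1+\gamma^2)$, every ground state $\hJ$ has the following properties.
\begin{enumerate}
\item[(a)] $\epsilon_t(\hJ)=\frac12\bigl(\sqrt S-s\sqrt{\phi'(1)/\alpha}\,\bigr)^2+O(\rho)$.
\item[(b)] All students $J$ satisfy $\epsilon_t(J)-\epsilon_t(\hJ)\ge c_0\,d(J,\hJ)^2-O(\rho^2)$.
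\item[(c)] After relabelling the hidden units, $K^{-1}\sum_i(\hJ_i\cdot B_i-\Delta)^2=O(\rho^2)$.
\item[(d)] The law of $y-\sigma_{\hJ}(x)$ on a fresh example converges to $\mathcal N(0,S)$. If $K\le N^{2/5}$, then also $\epsilon_p(\hJ)=S/2+o(1)$.
\end{enumerate}
\end{theorem}

Part (b) is replica symmetry at zero temperature. Any two states with energy $\min H+o(P)$ are at distance $o(1)$, which excludes every level of replica symmetry breaking.

\begin{theorem}[Classification]\label{cla}
Let $y=\lambda\sign\tau(x)$ with $\lambda=\sqrt{\pi/6}$.
\begin{enumerate}
\item[(a)] For every $\alpha>0$,
\[
\min_J\epsilon_t(J)\le\frac12\Bigl(\gamma_0^2+\frac1\pi-\frac13\arcsin\frac3\pi\Bigr)+o(1)=0.0427\ldots+o(1).
\]
\item[(b)] There are absolute constants $\alpha_*,c_*>0$ such that, for every $\alpha\ge\alpha_*$, with high probability every ground state has $\epsilon_c(\hJ)\ge c_*$.
\end{enumerate}
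\end{theorem}

For comparison, the training error in Theorem \ref{reg}(a) with $\gamma=\gamma_0$ tends to $\gamma_0^2/2=0.0951\ldots$ as $\alpha\to\infty$.

To prove Theorem \ref{reg} we construct a student $W$ with the replica symmetric energy and use its residual to show that no other student does better. The construction is a form of Bolthausen's conditioning method \cite{Bolt}, with rotations as in \cite{Lu}. Attaining the replica value by such an iteration is also the strategy of \cite{VDRGK}, and bounding curvature after the conditioning is an idea from \cite{Cel}. The lower bound of \cite{VDRGK} comes from Gordon's inequality. Ours rests instead on Lemmas \ref{ident} and \ref{curv}, whose constants do not depend on $K$. We use the inequalities of Bernstein, Efron--Stein and Poincar\'e, Gaussian concentration, symmetrization and contraction \cite{BLM}, and the bound $\|\psi\|_4\le3^{3/2}\|\psi\|_2$ for cubic polynomials of Gaussian variables \cite{Janson}.

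We write $\|\cdot\|_p$ for $L^p$ norms over a fresh example, and $\|\cdot\|$, $\|\cdot\|_F$ for operator and Frobenius norms. On the training set we use $\langle a,b\rangle=P^{-1}\sum_\mu a_\mu b_\mu$ and $\|a\|_{\rm tr}^2=\langle a,a\rangle$. The $P\times N$ matrix of inputs is $X$. Scalar functions act on vectors componentwise.

We begin with two uniform laws of large numbers, which follow by standard arguments.

\begin{lemma}\label{chain}
Let $Y_\theta$ be a function of one example, continuous in $\theta=(w,v)$, where $w,v$ range over the unit ball of $\R^N$. Suppose that $Y_0=0$ and
\[
\|Y_\theta-Y_{\theta'}\|_4\le a|\theta-\theta'|,\qquad
\|Y_\theta-Y_{\theta'}\|_p\le bp\,|\theta-\theta'|\quad(p\ge2).
\]
For $t\ge N$, with probability at least $1-2e^{-t}$, the mean of $Y_\theta$ over $P$ independent examples is within $C(a\sqrt{t/P}+bt/P)$ of $\E Y_\theta$ for all $\theta$.
\end{lemma}

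\begin{proof}
Let $Y=(Y_\theta-Y_{\theta'})/|\theta-\theta'|$. For integers $p\ge3$ we have $\E|Y|^p\le\|Y\|_4^2\|Y\|_{2p-4}^{p-2}\le p!\,a^2(2eb)^{p-2}$. So Bernstein's inequality gives the stated bound for a single $Y$. Take $2^{-j}$-nets with at most $e^{CjN}$ points, $j\ge1$, and chain them starting from $0$. Apply the bound to the links of level $j$ with $C'jt$ in place of $t$. A union bound and summation over $j$ finish the proof.
\end{proof}

\begin{lemma}\label{unif}
Let $\mathcal H$ consist of the functions $(\sigma_J-\sigma_{J'})/a$ with $a>0$ and $a\ge d(J,J')$. Let $F(x,u)$ be $1$-Lipschitz in $u$, with $F(x,0)=0$. With high probability,
\[
\sup_{h\in\mathcal H}\Bigl|\frac1P\sum_\mu F(x_\mu,h(x_\mu))-\E F(x,h(x))\Bigr|\le\frac C{\sqrt\alpha}.
\]
The class $\mathcal H$ contains every $\sigma_J=(\sigma_J-\sigma_{-J})/2$.
\end{lemma}

\begin{proof}
Label the units optimally and let $u_i=J_i-J_i'$, so that $\sum_i|u_i|\le Ka$. Then
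\[
h(x)=\frac1{a\sqrt K}\sum_i\int_0^1g'\bigl((J_i'+tu_i)\cdot x\bigr)\,u_i\cdot x\,dt .
\]
Thus $h/\sqrt K$ is a mixture of functions $g'(w\cdot x)\,v\cdot x$ with $|w|,|v|\le1$. Apply Lemma \ref{chain} to these functions multiplied by a random sign. It bounds the Rademacher complexity of $\mathcal H$ by $C\sqrt{KN/P}\le C/\sqrt\alpha$. Symmetrization and contraction give the same bound for the mean of the supremum. The mixture representation also gives $\|h\|_2^2\le K$ and $\|h\|_{\rm tr}^2\le K\|X\|^2/P$. By Efron--Stein, the variance of the supremum is therefore at most $CK/P\to0$.
\end{proof}

The next lemma shows that the output of a network determines its weights stably, whatever the width. It is an $L^1$ statement because students with clustered units can have large outputs on rare inputs, which Lemma \ref{unif} does not control in $L^2$. Avoiding two-sided $L^2$ estimates in this way follows \cite{Men}. The test function is modelled on the use of third moments in \cite{Zhong} and on the dual certificates of \cite{CFG}.

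\begin{lemma}\label{ident}
Let $W$ have orthonormal rows, let $J$ be any student, and let $d=d(J,W)$. Then
\[
\|\sigma_J-\sigma_W\|_1\ge cd,\qquad
\|\sigma_J-\sigma_W\|_2\le C\bigl(\|\sigma_J-\sigma_W\|_1+d+\sqrt K\,d^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $h=\sqrt K(\sigma_J-\sigma_W)$. For a given labelling of the units let $U=J-W$, with rows $u_i$, and $a=\|U\|_F$. For a subspace $\mathcal V$ let $Q$ be the projection on $\mathcal V^\perp$ and $h^\perp=h-\E[h\mid x-Qx]$. We first show that
\begin{equation}\label{upper}
\|h^\perp\|_2\le C\bigl(\|h^\perp\|_1+(1+\|UQ\|)\,a\bigr).
\end{equation}
Define $\tilde h$ and $\tilde h^\perp$ in the same way with $\tg$ in place of $g$. Then
\[
Q\nabla\tilde h=\sum_i\bigl(g'(J_i\cdot x)-g'(W_i\cdot x)\bigr)QJ_i+\sum_i\tg'(W_i\cdot x)\,Qu_i .
\]
The first sum has length at most $C\|JQ\|\,|Ux|$. The second has independent, centred, bounded coefficients. So Poincar\'e's inequality gives $\|\tilde h^\perp\|_2\le C(1+\|UQ\|)a$. The function $h^\perp-\tilde h^\perp$ is linear, so its $L^2$ norm is $\sqrt{\pi/2}$ times its $L^1$ norm. This proves (\ref{upper}). With $\mathcal V=\{0\}$ and the optimal labelling we obtain the second claim.

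For the first claim, take a maximal matching of pairs $(J_i,W_j)$ at distance at most $1/4$. Relabel so that the matched pairs are $(J_i,W_i)$, $i\in I$. By maximality, $J_i\cdot W_j<31/32$ for $i,j\notin I$. We have $a\ge\sqrt Kd$, and may assume $a>0$. Let $\mathcal V$ be spanned by the right singular vectors of $U$ with singular value above $28$. With $\ell_i=|W_i-QW_i|$,
\[
\|UQ\|\le28,\qquad\sum_i\ell_i^2\le\dim\mathcal V\le a^2/784,\qquad QW_i\cdot W_i=1-\ell_i^2 .
\]
Put $v_j=u_j$ for $j\in I$ and $v_j=-W_j$ for $j\notin I$, and define
\[
\Psi(w)=\sum_j(Qw\cdot W_j)^2\,(w\cdot v_j).
\]

Let $i\in I$ and $w\in\{J_i,W_i\}$. For $j\ne i$ we have $|w\cdot v_j|\le1/4$, and $\sum_{j\ne i}(Qw\cdot W_j)^2\le|Qw-W_i|^2\le|w-W_i|^2+\ell_i^2$. Also $J_i\cdot u_i=-W_i\cdot u_i=|u_i|^2/2$. Hence
\[
\Psi(J_i)-\Psi(W_i)\ge\tfrac12(1-\ell_i^2)^2|u_i|^2-\tfrac14(|u_i|^2+2\ell_i^2)\ge\tfrac14|u_i|^2-\ell_i^2 .
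\]
Now let $i\notin I$. Then $J_i\cdot v_j\ge-31/32$ for all $j$, so $\Psi(J_i)\ge-31/32$. Moreover $\Psi(W_i)\le-(1-\ell_i^2)^2+\ell_i^2\le-1+3\ell_i^2$. Since $|u_i|\le2$, the difference is at least $|u_i|^2/128-3\ell_i^2$. Altogether
\[
\sum_i\bigl(\Psi(J_i)-\Psi(W_i)\bigr)\ge a^2/128-3a^2/784\ge a^2/256 .
\]

Let $\psi$ be the projection of $\Psi(x)$ on the Hermite polynomials of degree three. Integration by parts gives $\E[f\psi]=\sum_j\E\,\partial_{QW_j}^2\partial_{v_j}f$ for smooth $f$ with bounded derivatives. This vanishes if $f$ depends only on $x-Qx$. For $f=g(w\cdot x)$ with $|w|=1$ it equals $-\Psi(w)/(2\sqrt\pi)$. Hence $|\E h^\perp\psi|\ge ca^2$. The tensors $W_j\otimes W_j$ are orthonormal and $|v_j|\le4|u_j|$, so $\|\psi\|_2^2\le6\sum_j|v_j|^2\le Ca^2$. Thus $\|\psi\|_4\le Ca$. H\"older's inequality and (\ref{upper}) give
\[
ca^2\le\|h^\perp\|_{4/3}^2\le\|h^\perp\|_1\|h^\perp\|_2\le C\|h^\perp\|_1\bigl(\|h^\perp\|_1+a\bigr).
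\]
It follows that $2\|h\|_1\ge\|h^\perp\|_1\ge ca$.
\end{proof}

Combine this with Lemma \ref{unif} for $F=|u|$. If $\alpha$ exceeds an absolute constant, then with high probability
\begin{equation}\label{iso}
\|\sigma_J-\sigma_W\|_{\rm tr}\ge\tfrac12\|\sigma_J-\sigma_W\|_1\ge c_1d(J,W)
\end{equation}
simultaneously for all students $J$ and all $W$ with orthonormal rows. The constant $c_1$ is absolute.

Both (\ref{iso}) and Theorem \ref{reg} are unaffected if we replace $X$ by $XO$, where $O$ is orthogonal and fixes the teacher vectors. This remains true when $O$ depends on the data. We use this freedom to bring $X$ into a convenient form.

\begin{lemma}\label{rot}
Let $G=(G_0,G^{(1)},\dots,G^{(k)},G_*)$ be a standard Gaussian $P\times N$ matrix independent of $\nu$, where $G_0$ has $K$ columns and the $G^{(j)}$ are single columns. Let $l_1,\dots,l_k\in\R^P$ be orthonormal, with $l_j$ a function of $\nu,G_0,G^{(1)},\dots,G^{(j-1)}$. Let $\Lambda_j$ project on the span of $l_1,\dots,l_j$. Let $\chi_j$ be independent chi variables with $N-K-j+1$ degrees of freedom. Then, jointly with $\nu$, the matrix
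\[
\Bigl(G_0,\ \bigl((I-\Lambda_j)G^{(j)}+\chi_jl_j\bigr)_{j\le k},\ (I-\Lambda_k)G_*\Bigr)
\]
has the law of $XO$ for a random orthogonal $O$ that fixes the teacher vectors.
\end{lemma}

\begin{proof}
Suppose that after $j-1$ steps the remaining columns are $(I-\Lambda_{j-1})Y$, with $Y$ standard Gaussian and independent of the past. Write them as $l_jv^\top+(I-\Lambda_j)Y$. Given the past, $v=Y^\top l_j$ is standard Gaussian and independent of the second term. Multiply on the right by an orthogonal matrix, depending only on $v$, that takes $v^\top$ to $(|v|,0,\dots,0)$. The second term keeps its law and stays independent of $v$. So it can be written as $(I-\Lambda_j)Y'$ with a fresh standard Gaussian $Y'$. Set $\chi_j=|v|$, let $G^{(j)}$ be the first column of $Y'$, and continue with the other columns.
\end{proof}

We now construct the replica symmetric student. Let $m=K-1$, let $\Pi$ be the $K\times K$ matrix with all entries $1/K$, and choose a $K\times m$ matrix $\Xi$ with orthonormal columns and $\Xi\Xi^\top=I-\Pi$. Split an input as $x=(x^0,x^1,\dots,x^n,x^*)$ with $x^0\in\R^K$ and $x^t\in\R^m$ for $1\le t\le n$. For an integer $n$ and a unit vector $(b_1,\dots,b_n)$ to be chosen, define $K\times N$ matrices $V$ and $W$ by
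\[
Vx=\Xi\sum_{t=1}^nb_tx^t,\qquad W=\bigl(\Pi+\Delta(I-\Pi)\bigr)B+sV .
\]
Direct computation gives
\begin{equation}\label{W}
WW^\top=I,\quad WB^\top=\Delta I+(1-\Delta)\Pi,\quad\sum_iW_i=\sum_iB_i,\quad\|W-B\|\le\sqrt2\,s .
\end{equation}
On a fresh example, define the fields $z=Wx$, the residual
\[
r=y-\sigma_W(x)=\gamma\nu+\frac1{\sqrt K}\sum_i\bigl(\tg(x_i^0)-\tg(z_i)\bigr),
\]
and the vector $A=r\,\tg'(z)\in\R^K$. Then $\E[rx]=0$ and $\E r^2=S+O(1/K)$. The function $r$ is odd and $C(1+\gamma)$-Lipschitz in $(x,\nu)$, so $\|r\|_p\le C(1+\gamma)\sqrt p$.

To choose the $b_t$, write $\sum_tb_tx^t=\sqrt p\,\xi+\sqrt{1-p}\,\xi'$ in law, with independent standard Gaussian $\xi,\xi'$. The second moment matrix of $\E[A\mid\nu,x^0,\xi]$ is invariant under permutations of the units, so it is a combination of $I$ and $\Pi$. Hence $\E[\Xi^\top A\mid\nu,x^0,\xi]$ has second moment matrix $\Gamma(p)I_m$ for a scalar $\Gamma(p)$. Since the $z_i$ are independent standard normal variables,
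\[
\Gamma:=\Gamma(1)=S\phi'(1)+O(K^{-1/2}).
\]
At fixed $\nu,x^0$ the Jacobian of $A$ with respect to $z$ is $r\diag g''(z)-K^{-1/2}\tg'(z)\tg'(z)^\top$. Its squared Frobenius norm is at most $CK(1+r^2)$. Poincar\'e's inequality in $\xi'$ therefore gives, for large $K$,
\[
0\le\Gamma-\Gamma(p)\le Cs^2(1+S)(1-p)\le\tfrac12\Gamma\,(1-p).
\]
The last step holds for large $C_0$, because $s^2(1+S)/S\le C(1+\gamma^2)/\alpha$ by (\ref{small}).

Set $p_0=0$ and $p_t=\Gamma(p_{t-1})/\Gamma$, so that $0\le1-p_t\le(1-p_{t-1})/2$. Let $n$ be the first index with $1-p_n\le\rho^2$. Then
\[
n=O(\ln(1/\rho)),\qquad nK/N=o(\rho^2),\qquad p_t-p_{t-1}\ge\rho^2/2\quad(t\le n).
\]
We take $b_t=\sqrt{p_t-p_{t-1}}$ for $t<n$ and $b_n=\sqrt{1-p_{n-1}}$. This fixes $W$ as a deterministic matrix.

Next we choose the vectors $l_j$ of Lemma \ref{rot}. Let $a_t=\E[\Xi^\top A\mid\nu,x^0,\dots,x^{t-1}]$ for $1\le t\le n$, and $a_0=0$. The second moment matrix of $a_t$ is $\Gamma(p_{t-1})I_m=\Gamma p_tI_m$. So the normalized martingale increments
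\[
\frac{a_t-a_{t-1}}{\sqrt{\Gamma\cdot(p_t-p_{t-1})}},\qquad t=1,\dots,n,
\]
together form a vector in $\R^{nm}$ with identity second moment matrix. Since $|A|\le\sqrt K|r|$, the fourth moment of its length is $O(n^2K^2/\rho^4)$. Evaluate this vector at the rows of $(G,\nu)$ to obtain a $P\times nm$ matrix $M$. Then
\[
\E\|M^\top M/P-I\|_F^2=O\bigl(n^2K/(\rho^4N)\bigr)=O(n^2\rho)\to0 .
\]
Apply Gram--Schmidt to the columns, completing in a fixed way if they are dependent. This gives $M/\sqrt P=LU$ with $L=(L_1,\dots,L_n)$ orthonormal and $U$ upper triangular. In the identity $U-U^{-\top}=U^{-\top}(U^\top U-I)$ the matrix $U^{-\top}$ is lower triangular. Comparing the entries on and above the diagonal shows that $\|U-I\|_F=o(1)$. Hence $\|M-\sqrt PL\|_F=o(\sqrt P)$.

From here on, $r$, $z_i$ and $A_i$ also denote the vectors in $\R^P$ obtained by evaluation at the rows of $(G,\nu)$. We write $\mathbf z,\mathbf A$ for the $P\times K$ matrices with columns $z_i,A_i$. We have $\E|\Xi^\top A-a_n|^2\le m\Gamma\rho^2$, $|b_n-\sqrt{p_n-p_{n-1}}|\le\rho$ and $\E|\Pi A|^2=O(1)$. Summing the increments therefore gives
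\begin{equation}\label{A}
\Bigl\|\mathbf A-\sqrt{P\Gamma}\sum_tb_tL_t\Xi^\top\Bigr\|_F=O(\rho\sqrt{PK}).
\end{equation}

The block $L_t$ depends only on $\nu$ and the blocks $0,\dots,t-1$ of $G$. So Lemma \ref{rot} applies to the columns of $L$, and we may assume that
\begin{equation}\label{D}
X=G+D,\qquad D=\bigl(0,\ L(\sqrt N I+\Omega),\ -LL^\top G_*\bigr).
\end{equation}
Here $\Omega$ is the sum of $\diag(\chi_j-\sqrt N)$ and a triangular matrix whose entries $-l_i\cdot G^{(j)}$, $i\le j$, are independent standard normal variables. Hence $\|\Omega\|=O(\sqrt{nK})=o(\rho\sqrt N)$. The matrix $L^\top G_*$ is standard Gaussian with $o(N)$ rows. Thus $\|D\|\le3\sqrt N$ with high probability. The targets computed from $X$ and from $G$ are the same.

We can now find the energy of $W$. Put $\kappa=s/\sqrt{\alpha S\phi'(1)}$. By (\ref{A}) and (\ref{D}), the fields of $W$ on the training set satisfy
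\begin{equation}\label{fields}
\bigl\|XW^\top-\mathbf z-\kappa\mathbf A/\sqrt K\bigr\|_F=O(\rho\sqrt P).
\end{equation}
The map $u\mapsto K^{-1/2}\sum_ig(u_i)$ is $1$-Lipschitz, so the error in (\ref{fields}) changes the outputs by $O(\rho)$ in $\|\cdot\|_{\rm tr}$. By Taylor's formula, the shift $\kappa A/\sqrt K$ changes an output by $\kappa rK^{-1}\sum_ig'(z_i)\tg'(z_i)$, up to $C\kappa^2r^2/\sqrt K$. The average over $i$ is $\phi'(1)+O(K^{-1/2})$ in $L^4$. Therefore
\begin{equation}\label{res}
\bigl\|y-\sigma_W-(1-\kappa\phi'(1))\,r\bigr\|_{\rm tr}=O(\rho),\qquad
\epsilon_t(W)=\tfrac12S\,(1-\kappa\phi'(1))^2+O(\rho).
\end{equation}
This is the value in Theorem \ref{reg}(a). By (\ref{small}), $0<\kappa\phi'(1)\le C/\alpha<1$.

It remains to show that $W$ is nearly optimal among all students. Let $R=\ln K$ and let $\br$ be $r$ clipped to $[-R,R]$. For fixed $p$, the norm $\|r-\br\|_p$ decays faster than any power of $K$. A single hidden unit feels the residual through the potential
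\[
\Phi(w)=\sqrt K\,\langle\br,\tg(Xw)\rangle,\qquad|w|\le1 .
\]
We show that $\Phi$ has small curvature everywhere, and that the $W_i$ are nearly critical points of $\Phi$ on the sphere.

\begin{lemma}\label{curv}
Let $\eta=C_1(1+\gamma)/\sqrt\alpha$, where $C_1$ is a large absolute constant independent of $C_0$. With high probability, $\sqrt K|X^\top\br|/P\le\eta$, and for all $|w|\le1$,
\[
\|\nabla^2\Phi(w)\|\le\eta,\qquad|\nabla\Phi(w)|\le2\eta .
\]
\end{lemma}

\begin{proof}
Call a term \emph{admissible} if with high probability it is at most $C(1+\gamma)/\sqrt\alpha+o(1)$ in modulus, uniformly over $|w|,|v|\le1$. We use $\|Dv\|_{\rm tr}\le3/\sqrt{\alpha K}$, and we apply Lemma \ref{chain} with $t=N$ to the rows of $(G,\nu)$.

The term $\sqrt K\langle\br,Dv\rangle$ is admissible by Cauchy--Schwarz. So is $\sqrt K\langle\br,Gv\rangle$, by $\E[rx]=0$ and Lemma \ref{chain} with $a=C(1+\gamma)$, $b=CR$. This proves the first claim. Since $\nabla\Phi(0)=\tg'(0)\sqrt KX^\top\br/P$, the gradient bound will follow from the Hessian bound. So consider
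\[
v^\top\nabla^2\Phi(w)v=\sqrt K\,\bigl\langle\br,\,g''(Xw)(Xv)^2\bigr\rangle .
\]

First we replace $(Xv)^2$ by $q(Xv)$, where $q(u)=\min(u^2,R^2)$. We have $0\le u^2-q(u)\le4(|u|-R/2)_+^2$. Lemma \ref{chain} applies to $(|v\cdot x|-R/2)_+^2$ with $a=Ce^{-cR^2}$ and $b=C$. It gives $\|(|Gv|-R/2)_+\|_{\rm tr}^2=O(1/K)$ uniformly in $v$, and the same then holds for $X$. So this step costs $O(R/\sqrt K)=o(1)$.

Next we replace $X$ by $G$. Since $\sqrt q$ is $1$-Lipschitz,
\[
|g''(Xw)q(Xv)-g''(Gw)q(Gv)|\le C(1+q(Gv))(|Dv|+|Dw|)+C|Dv|^2
\]
componentwise. Lemma \ref{chain} for $\br^2q(v\cdot x)^2$, with $a=b=CR^5$, gives $\|\br\,(1+q(Gv))\|_{\rm tr}\le C(1+\gamma)$ uniformly in $v$. So the first term has an admissible cost. The second costs $O(R/\sqrt K)$.

Lemma \ref{chain} for $\br\,g''(w\cdot x)q(v\cdot x)$, with $a=C(1+\gamma)$ and $b=CR^3$, now replaces the sample mean by the expectation at an admissible cost. Removing both truncations inside the expectation costs $o(1)$. We are left with the second derivative in direction $v$ of
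\[
\sqrt K\,\E[r\,g(w\cdot x)]=\sum_j\bigl(\phi(B_j\cdot\hat w)-\phi(W_j\cdot\hat w)\bigr),\qquad
\hat w=w\sqrt{\frac2{1+|w|^2}} .
\]
Here $|\hat w|\le1$. As a function of $\hat w$, the right side has zero gradient at $0$. Its Hessian is
\[
B^\top\diag\phi''(B\hat w)\,B-W^\top\diag\phi''(W\hat w)\,W,
\]
which has norm at most $C\|W-B\|\le Cs$. The map $w\mapsto\hat w$ has bounded first and second derivatives. So this last term is at most $Cs$, which is admissible by (\ref{small}).
\end{proof}

\begin{lemma}\label{stat}
Let $t_i$ be the component of $\nabla\Phi(W_i)$ orthogonal to $W_i$. Then $K^{-1}\sum_i|t_i|^2=O(\rho^2)$.
\end{lemma}

\begin{proof}
Write $u_i\simeq u_i'$ if $K^{-1}\sum_i\mathrm{dist}(u_i-u_i',\R W_i)^2=O(\rho^2)$. We have $\nabla\Phi(W_i)=\sqrt KP^{-1}X^\top[\br\,\tg'(XW_i)]$. With $\zeta=g''\tg'$, equation (\ref{fields}) gives
\[
\tg'(XW_i)=\tg'(z_i)+\kappa r\,\zeta(z_i)/\sqrt K+e_i,\qquad\sum_i|e_i|^2=O(\rho^2P).
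\]
Lemma \ref{chain} for $\br^2(v\cdot x)^2$, together with $R\|D\|=o(\sqrt P)$, shows that $\|\diag(\br)X\|=O(\sqrt P)$. So the $e_i$ may be dropped. We may then replace $\br$ by $r$, and obtain
\begin{equation}\label{grad}
\nabla\Phi(W_i)\simeq\frac{\sqrt K}PX^\top A_i+\frac\kappa PX^\top[r^2\zeta(z_i)].
\end{equation}

In the second term, replace $X$ by $G$ and the sample mean by its expectation. Each step costs $O(\sqrt{N/P})=O(\rho)$ in root mean square over $i$. Integration by parts gives
\[
\E[r^2\zeta(z_i)x]=\E[r^2\zeta'(z_i)]\,W_i+2\E[r\zeta(z_i)\nabla r].
\]
For a unit vector $v$ we have $\|v\cdot\nabla r\|_2\le C/\sqrt K$, since $\tg'$ is centred and both $B$ and $W$ have orthonormal rows. So the second term of (\ref{grad}) is $\simeq0$.

The $x^*$ component of the first term is $\sqrt KP^{-1}G_*^\top(I-LL^\top)A_i$. Here $G_*$ is independent of $L$ and $\mathbf A$. The conditional mean square of this component, averaged over $i$, is at most $NP^{-2}\|(I-LL^\top)\mathbf A\|_F^2$. This is $O(\rho^2)$ by (\ref{A}).

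On the other $K+nm$ coordinates we use (\ref{D}). The matrix $\Omega$ contributes $O(\sqrt{nK/N})=O(\rho)$. By (\ref{A}), the contribution of $\sqrt NL$ is $\simeq\sqrt{\Gamma/\alpha}\,V_i$. The contribution of $G$ differs from its expectation by $O(\sqrt{K\cdot nK/P})=O(\rho)$ in root mean square. That expectation is
\[
\sqrt K\,\E[r\tg'(z_i)x]=\sqrt K\,\E[rg''(z_i)]\,W_i+\sum_j\phi'(B_j\cdot W_i)B_j-\phi'(1)W_i\simeq\phi'(\Delta)B_i .
\]
We conclude that
\[
\nabla\Phi(W_i)\simeq\phi'(\Delta)B_i+\sqrt{S\phi'(1)/\alpha}\;V_i .
\]
The saddle point equation (\ref{saddle}) says precisely that this vector is a multiple of $\Delta B_i+sV_i$. The latter is within $K^{-1/2}$ of $W_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reg}]
Let $J$ be any student, labelled optimally with respect to $W$. Put $u_i=J_i-W_i$, $d=d(J,W)$ and $h=\sigma_J-\sigma_W$. Since $\E[hx]=g_1K^{-1/2}\sum_iu_i$,
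\[
\langle\br,h\rangle=\frac1K\sum_i\bigl(\Phi(J_i)-\Phi(W_i)\bigr)+\frac{X^\top\br}P\cdot\E[hx].
\]
We have $W_i\cdot u_i=-|u_i|^2/2$, so Lemma \ref{curv} gives $|\Phi(J_i)-\Phi(W_i)|\le|t_i||u_i|+\frac32\eta|u_i|^2$. For the last term, split $\E[h\,v\cdot x]$ at $|v\cdot x|=R$, where $|v|=1$, and use $|h|\le2\sqrt K$. This yields $|\E[hx]|\le R\|h\|_1+1/K$ for large $K$. With Lemmas \ref{curv} and \ref{stat} and (\ref{iso}) we get
\[
|\langle\br,h\rangle|\le\tfrac32\eta d^2+O(\rho)\|h\|_{\rm tr}+O(\rho^2).
\]
Choose $C_0$ so large that $3\eta\le c_1^2/2$. Then (\ref{res}) and (\ref{iso}) give, uniformly in $J$,
\begin{align}
2\bigl(\epsilon_t(J)-\epsilon_t(W)\bigr)&=\|h\|_{\rm tr}^2-2\langle y-\sigma_W,h\rangle\nonumber\\
&\ge\tfrac12\|h\|_{\rm tr}^2-O(\rho)\|h\|_{\rm tr}-O(\rho^2)\ \ge\ \tfrac14\|h\|_{\rm tr}^2-O(\rho^2).\label{growth}
\end{align}
A ground state has $\epsilon_t(\hJ)\le\epsilon_t(W)$. So (\ref{growth}) and (\ref{res}) prove (a). Together with (\ref{iso}), the bound (\ref{growth}) also shows that
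\begin{equation}\label{close}
d(\hJ,W)=O(\rho),\qquad\|\sigma_{\hJ}-\sigma_W\|_1=O(\rho).
\end{equation}
Part (b) follows from (\ref{growth}), (\ref{iso}) and the triangle inequality for $d$. Part (c) follows from (\ref{W}) and (\ref{close}).

For the first claim of (d) it suffices, by (\ref{close}), to show that $r$ tends to $\mathcal N(0,S)$ in law. Jointly with $x^0$, the $z_i$ have the law of $\tilde z_i+\vartheta$. Here $\tilde z=\Delta x^0+sx'$ with an independent standard Gaussian $x'$, and $\vartheta=K^{-1}\sum_j((1-\Delta)x_j^0-sx_j')$. Dropping $\vartheta$ changes $r$ by $\vartheta K^{-1/2}\sum_i\tg'(\tilde z_i)+O(\sqrt K\vartheta^2)=o(1)$. The classical central limit theorem then applies. Finally, if $K\le N^{2/5}$, then $\sqrt K\rho^2\le K^{-1/10}$. The second bound of Lemma \ref{ident} gives $\|\sigma_{\hJ}-\sigma_W\|_2=o(1)$, so $\epsilon_p(\hJ)=\frac12\E r^2+o(1)$.
\end{proof}

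We turn to classification. Let $\bar B=K^{-1/2}\sum_jB_j$ be the mean direction of the teacher, and put
\[
Z=\bar B\cdot x,\qquad T=\frac1{\sqrt{K\phi(1)}}\sum_j\tg(B_j\cdot x),\qquad k=\frac{g_1}{\sqrt{\phi(1)}}=\sqrt{\frac3{\pi-3}} .
\]
Then $\tau=\sqrt{\phi(1)}\,(T+kZ)$. The pair $(Z,T)$ is uniformly sub-Gaussian and converges to a pair of independent standard normal variables. In this limit $\E[y\mid Z]=\lambda g(kZ)$, whereas $\E[\tau\mid Z]=g_1Z$. So $y-\tau$, unlike independent noise, contains a nonlinear function of a single projection of the input.

A student can fit such a function with very few units. For $0\le a\le1$ and $j>K$ let
\[
w_{a,j}=a\bar B+\sqrt{1-a^2}\,e_j,\qquad\psi_a(Z)=\E[g(w_{a,j}\cdot x)\mid Z],
\]
where $e_j$ is the $j$th coordinate vector. The Hermite coefficient of $\psi_a$ of degree $l$ is $a^l$ times that of $g$. The latter is nonzero for every odd $l$, since all odd Taylor coefficients of the arcsine are nonzero. An odd $L^2$ function orthogonal to $\psi_a$ for all rational $a$ thus gives a power series in $a$ that vanishes identically, and must be zero. So these $\psi_a$ span a dense subspace of the odd functions of $Z$.

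\begin{proof}[Proof of Theorem \ref{cla}(a)]
Let $\psi(Z)=\lambda g(kZ)-g_1Z$, and approximate it in $L^2$ by a finite sum $\sum_at_a\psi_a$. Starting from $B$, replace for each $a$ a group of $\lfloor|t_a|\sqrt K\rfloor$ rows by vectors $\sign(t_a)\,w_{a,j}$, with all $j$ distinct. The removed rows contribute variance $O(K^{-1/2})$ to the output. The new rows contribute conditional variance $O(K^{-1/2})$ given $Z$. Hence the resulting student has output $\tau+\sum_at_a\psi_a(Z)+o(1)$ in $L^2$.

This student does not depend on the data and its output has a bounded fourth moment. So its training and prediction errors differ by $o(1)$. In the limit, $\psi=\E[y-\tau\mid Z]$, and Gaussian integration gives
\[
\E(y-\tau)^2=\gamma_0^2,\qquad\E\psi^2=\frac13\arcsin\frac3\pi-\frac1\pi .
\]
Letting the approximation error tend to zero proves the claim.
\end{proof}

For part (b) we need to know that no student can respond nonlinearly to $T$.

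\begin{lemma}\label{affine}
For each student $J$ and $a\in\R$ there are complex numbers $u_J(a),v_J(a)$ such that, for fixed $a,b\in\R$ and uniformly in $J$ and $N$,
\[
e^{b^2/2}\,\E\bigl[\sigma_J(x)e^{i(aZ+bT)}\bigr]=u_J(a)+b\,v_J(a)+O(K^{-1/2}\ln K).
\]
\end{lemma}

\begin{proof}
Implied constants depend only on $a,b$. Let $\hat g=\tg/\sqrt{\phi(1)}$ and $\beta=b/\sqrt K$. For a standard normal $\xi$ put $f(t,\beta)=e^{\beta^2/2}\,\E\cos(t\xi+\beta\hat g(\xi))$. Since $\hat g$ is odd, for $\theta\in\R^N$ we have
\begin{equation}\label{prod}
e^{b^2/2}\,\E e^{i\theta\cdot x+ibT}=\prod_{j\le K}f(\theta_j,\beta)\prod_{j>K}e^{-\theta_j^2/2}.
\end{equation}
From $\E[\xi\hat g(\xi)]=0$ we get $|\partial_\beta f(t,0)|\le Ct^2$. The function $\partial_\beta^2f$ is even in $(t,\beta)$, has bounded second derivatives for $|\beta|\le1$, and vanishes at the origin because $\E\hat g^2=1$. Hence
\[
f(\theta_j,\beta)-f(\theta_j,0)=\beta\,\partial_\beta f(\theta_j,0)+O\bigl(\beta^2(\theta_j^2+\beta^2)\bigr).
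\]
The moduli of these differences sum to $O((1+|\theta|^2)/\sqrt K)$, and all factors have modulus at most $e^{b^2/(2K)}$. Expand the product to first order in the differences. The remainder is at most $e^{b^2/2}$ times the square of that sum. So (\ref{prod}) is an affine function of $b$ up to $O((1+|\theta|^4)/K)$.

Now use
\[
g(u)=\frac1\pi\int_{|\omega|>1/K}e^{-\omega^2/2}\,\frac{\sin\omega u}{\omega}\,d\omega+O(|u|/K)
\]
with $u=J_l\cdot x$, and take $\theta=a\bar B\pm\omega J_l$. Each unit gives an affine function of $b$ up to $O(K^{-1}\ln K)$. Summing over $l$ with weight $K^{-1/2}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cla}(b)]
We first collect some facts that hold with high probability for each fixed $\alpha$.
\begin{enumerate}
\item[(i)] The empirical law of $(Z,T)$ converges to the standard Gaussian law, together with its second moments.
\item[(ii)] For fixed $a,b$, the sample means of
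\[
\min\{1,(-\sigma_J\sign\tau)_+\},\qquad\sigma_Je^{i(aZ+bT)},\qquad\sigma_JT
\]
are within $C/\sqrt\alpha$ of their expectations for all $J$. For the first two this is Lemma \ref{unif}. For the third, apply Lemma \ref{chain} to $Tg(w\cdot x)$ and sum over the units.
\item[(iii)] For fixed $a\in[0,1]$, the average of $g(Xw_{a,j})$ over $j>K$ is $\psi_a(Z)+o(1)$ in $\|\cdot\|_{\rm tr}$. Indeed the terms are independent given $Z$.
\end{enumerate}

Suppose the claim is false. For each integer $l$ there is then an $\alpha_l\ge l$ and a sequence (\ref{limit}) along which, with probability bounded away from zero, some ground state has $\epsilon_c<1/l$. By a diagonal choice we obtain a deterministic sequence of training sets and ground states with $\alpha\to\infty$, $K\to\infty$ and $\epsilon_c(\hJ)\to0$. We choose it so that the errors in (i)--(iii) tend to zero for all rational $a,b$.

Since $H(\hJ)\le H(B)$, the norms $\|\sigma_{\hJ}\|_{\rm tr}$ are bounded. Along a subsequence, the empirical law of $(\sigma_{\hJ},Z,T)$ converges to that of a triple $(F,Z,T)$. Here $\E F^2<\infty$, and $Z,T$ are independent standard normal variables. All sample means below converge by uniform integrability, since the line $T+kZ=0$ has probability zero. We derive four properties of $F$.

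First, the expectation of the first function in (ii) is at most $\epsilon_c$. Hence
\begin{equation}\label{p1}
F\cdot(T+kZ)\ge0\quad\text{almost surely}.
\end{equation}

Second, Lemma \ref{affine}, (ii) and continuity show that $e^{b^2/2}\E[Fe^{i(aZ+bT)}]$ is affine in $b$ for every $a$. Now $e^{ibT+b^2/2}$ is the generating function of the Hermite polynomials. So $F$ is orthogonal to $e^{iaZ}$ times every Hermite polynomial in $T$ of degree at least two. Thus
\begin{equation}\label{p2}
\E[F\mid Z,T]=f_0(Z)+f_1(Z)\,T
\end{equation}
for some square integrable $f_0,f_1$.

Third, $\phi(q)\le\phi(1)q^2$ for $|q|\le1$. Hence every student has
\[
\E[\sigma_JT]=\frac1{K\sqrt{\phi(1)}}\sum_{i,j}\phi(J_i\cdot B_j)\le\sqrt{\phi(1)},
\]
and by (ii)
\begin{equation}\label{p3}
\E f_1(Z)=\E[FT]\le\sqrt{\phi(1)} .
\end{equation}

Fourth, replacing $\hJ_i$ by a unit vector $w$ cannot lower the energy. With $e=y-\sigma_{\hJ}$ this gives $\langle e,g(Xw)\rangle\le\langle e,g(X\hJ_i)\rangle+2/\sqrt K$. Averaging over $i$, and using $-w$ as well as $w$, we find
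\[
\sup_{|w|=1}|\langle e,g(Xw)\rangle|\le\frac{\langle e,\sigma_{\hJ}\rangle+2}{\sqrt K}\to0 .
\]
By (iii), $\lambda g(kZ)-f_0(Z)$ is orthogonal to $\psi_a$ for all rational $a$. So the odd part of $f_0$ is $\lambda g(kZ)$.

These properties are incompatible. By (\ref{p1}), the affine function (\ref{p2}) vanishes at $T=-kZ$, so $f_0=kZf_1$. The even part of $f_1$ is therefore $\lambda g(kZ)/(kZ)$. Using $\E g'(tZ)=\sqrt{2/\pi}\,(1+t^2)^{-1/2}$ we obtain
\[
\E f_1(Z)=\frac\lambda k\int_0^k\E g'(tZ)\,dt=\sqrt{\frac\pi3}\,\arsinh(k)\,\sqrt{\phi(1)} .
\]
The factor in front of $\sqrt{\phi(1)}$ is $2.28\ldots$, which contradicts (\ref{p3}).
\end{proof}

The two problems thus behave quite differently at large $\alpha$. In noisy regression the specialized replica symmetric solution describes the true ground state, with no restriction on the overlaps between hidden units. Expanding (\ref{saddle}) gives the limiting errors $\epsilon_p=\frac12\gamma^2(1+1/\alpha)$ and $\epsilon_t=\frac12\gamma^2(1-1/\alpha)$, up to terms of order $\alpha^{-2}$. We have not optimized $C_0$. The proof therefore does not locate the specialization transition, and it says nothing about the unspecialized phase.

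In classification, $O(\sqrt K)$ units correlated with the mean direction of the teacher are enough to lower the energy by a constant per example. They are a vanishing fraction of the network, and a site-symmetric Ansatz does not allow for them. Least squares training then does not even learn the rule as $\alpha\to\infty$, although the rule is realizable. The exact ground state energy and the limiting classification error of this problem remain open.

\begin{thebibliography}{99}
\bibitem{ABU} M. Ahr, M. Biehl and R. Urbanczik, Noisy regression and classification with continuous multilayer networks, arXiv:cond-mat/9907340 (1999).
\bibitem{VDRGK} M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala, Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula, arXiv:2502.20003 (2025).
\bibitem{MS} A. Montanari and B. Saeed, Topological trivialization in non-convex empirical risk minimization, arXiv:2602.14969 (2026).
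\bibitem{AMS} K. Asgari, A. Montanari and B. Saeed, Local minima of the empirical risk in high dimension: general theorems and convex examples, arXiv:2502.01953 (2025).
\bibitem{MZ} A. Montanari and K. Zhou, Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model, arXiv:2606.28573 (2026).
\bibitem{Aubin} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris and L. Zdeborov\'a, The committee machine: computational to statistical gaps in learning a two-layers neural network, arXiv:1806.05451 (2018).
\bibitem{Erba} V. Erba, E. Troiani, L. Zdeborov\'a and F. Krzakala, The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks, arXiv:2505.17958 (2025).
\bibitem{Bolt} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, Commun. Math. Phys. 325 (2014).
\bibitem{Lu} Y. M. Lu, Householder dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles, IEEE Trans. Inf. Theory 67 (2021).
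\bibitem{Cel} M. Celentano, Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy, Ann. Probab. 52 (2024).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press (2013).
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press (1997).
\bibitem{Men} S. Mendelson, Learning without concentration, J. ACM 62 (2015).
\bibitem{Zhong} K. Zhong, Z. Song, P. Jain, P. L. Bartlett and I. S. Dhillon, Recovery guarantees for one-hidden-layer neural networks, arXiv:1706.03175 (2017).
\bibitem{CFG} E. J. Cand\`es and C. Fernandez-Granda, Towards a mathematical theory of super-resolution, Commun. Pure Appl. Math. 67 (2014).
\end{thebibliography}

\end{document}
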